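\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\KL}{\mathrm{D}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\amin}{\underline a}
\newcommand{\amax}{\overline a}

\title{Optimal Identity and Closeness Testing of\\ Edge-reinforced Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

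\begin{document}
\maketitle

\begin{abstract}
An edge-reinforced random walk (ERRW) on a finite graph is specified by its vector $A$ of initial edge weights. Given independent trajectories of length $T$, identity testing asks whether an unknown ERRW equals a known one or is $\varepsilon$-far from it. Closeness testing asks the same question when both walks are unknown.

We determine the sample complexity of both problems on every finite graph, for every trajectory length, and at every weight vector with entries in a fixed compact interval. The answer is $\Theta(\|I_T(A)^{-1}\|_{\HS}/\varepsilon^2)$, where $I_T(A)$ is the Fisher information matrix of one trajectory and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. The constants and the admissible range of $\varepsilon$ depend only on the interval. A single polynomial-time test attains this rate for all $A$ at once.

For long trajectories on a graph with $m$ edges, the rate is $\sqrt m/\varepsilon^2$, whereas learning the weights takes at least order $m/\varepsilon^2$ trajectories. For bounded weights, these results answer the questions on two-point, identity and closeness testing raised by Ding and Anantharam~\cite{DA26}.
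\end{abstract}

\section{Introduction}

An edge-reinforced random walk (ERRW) leaves each vertex along an edge chosen in proportion to its current weight, and adds $1$ to the weight of that edge. On a finite graph it is a mixture of reversible Markov chains \cite{KR00,MOR08}. One trajectory therefore reveals at most one sample of the random environment, and inference about the initial weights requires many trajectories \cite{DA25}. A trajectory of finite length reveals much less. It may miss most of the graph, and the part that it sees depends on the unknown weights.

Ding and Anantharam \cite{DA26} computed the Kullback--Leibler (KL) divergence between two environment laws and studied how much of it is visible in $T$ steps. They left open the problem that motivated their work, which is to find upper and lower bounds for two-point, identity and closeness testing of ERRWs. We give matching bounds for all three. As in \cite{DA25}, the initial weights lie in a fixed interval $[\amin,\amax]$. Nothing is assumed about the size of the graph, its degrees, or the length $T$.

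Let $I_T(A)$ be the Fisher information matrix of a $T$-step trajectory, and put
\[
\kappa_T(A):=\|I_T(A)^{-1}\|_{\HS}.
\]
Call two ERRWs $\varepsilon$-far if their weight vectors are at Euclidean distance at least $\varepsilon$. One may equally use the total variation distance between the two processes, or the square root of the environment-level KL divergence (Remark~\ref{rem:metrics}). We prove the following, with constants that depend only on $\amin$ and $\amax$.

\begin{itemize}
\item \emph{Identity and closeness testing.} Both problems have sample complexity
\[
\Theta\bigl(\kappa_T(A)/\varepsilon^2\bigr),\qquad 0<\varepsilon\le\varepsilon_0(\amin,\amax).
\]
The upper bound is attained by one closeness test that knows neither weight vector (Theorem~\ref{thm:upper}). The lower bound holds even if $A$ is known, for each $A$ at distance at least $\varepsilon$ from the boundary of the parameter set (Theorem~\ref{thm:lower}).

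\item \emph{Two-point testing.} For $\delta=A'-A$, the Stein exponent has the order of $\delta^\top I_T(A)\delta$. When $\|\delta\|\le1$, the number of trajectories needed has the order of its reciprocal (Proposition~\ref{prop:twopoint}).

\item \emph{Explicit rates.} On any graph with $m$ edges, $\kappa_T\asymp\sqrt m$ for large $T$. On graphs of bounded degree, $\kappa_T$ is governed by the probabilities of crossing the individual edges. On the $n$-star with equal weights, $\kappa_T\asymp\sqrt n+n^{3/2}/T+n^2/T^2$. On every graph a test needs $\Omega(m^{3/2}/\varepsilon^2)$ steps in total, and the star attains this bound (Section~\ref{sec:rates}).
\end{itemize}

For a fixed graph and a fixed $T$, local asymptotic normality predicts this rate as $\varepsilon\to0$. The difficulty is to make it uniform. At the optimal sample size there may be only about $\sqrt m$ trajectories for $m$ parameters. Some edges may be seen a bounded number of times, and visits to different edges can be strongly dependent. We overcome this by splitting the model into two-dimensional pieces, one for each pair of a vertex and an incident edge. Our estimates allow arbitrary dependence between the visits to different pieces.

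Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:fisher} establishes the splitting. Section~\ref{sec:upper} constructs the test, and Section~\ref{sec:lower} proves that it is optimal. Section~\ref{sec:rates} evaluates the rate, and Section~\ref{sec:discussion} lists some remaining questions.

\section{Related Work}\label{sec:related}

The random-environment representation of ERRW and its mixing measure are treated in \cite{KR00,MOR08}. Diaconis and Rolles \cite{DR06} used this measure as a conjugate prior for reversible chains. The idea that the first few departures from a vertex already reflect the local environment appears in the localization proof of Angel, Crawford and Kozma \cite{ACK14}.

The closest statistical work is that of Ding and Anantharam. In \cite{DA25} they show that one trajectory cannot identify the weights, and they analyze a moment estimator built on approximate reconstruction of the environments. In \cite{DA26} they write the trajectory-level KL divergence as a difference of edge and vertex terms. Formula \eqref{eq:fisher} below is the infinitesimal form of that identity. We know of no earlier matching bounds for identity or closeness testing of ERRWs.

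For discrete distributions, instance-optimal identity testing is due to Valiant and Valiant \cite{VV17}, and optimal closeness testing to Chan et al.\ \cite{CDVV14}. In that setting closeness is polynomially harder than identity. Identity testing of Markov chains from one trajectory is studied in \cite{DDG18,CB19,WK20,FW22}. There, successive departures from a state are independent and identically distributed, which is false for ERRW.

Our rate has the same form as the rate $(\sum_j\sigma_j^4)^{1/2}$ found by Laurent, Loubes and Marteau \cite{LLM12} for Gaussian sequences with unequal variances. The prior in our lower bound is theirs, and follows the method of Ingster and Baraud \cite{IS03,Bar02}. The upper bound uses three familiar devices: instrumental variables, removal of bias by jackknifing or cross-fitting \cite{AIK99,CCD18}, and inner products of independent estimates \cite{CQ10}.

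\section{Preliminaries on ERRW}\label{sec:prelim}

Let $G=(V,E)$ be a finite connected simple graph with $m\ge2$ edges, degrees $d_v$, and starting vertex $v_0$. Fix $0<\amin<\amax$ and put $\cA:=[\amin,\amax]^E$. For $\theta\in\R^E$, write $\theta_v:=\sum_{e\ni v}\theta_e$. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim,\asymp,O(\cdot)$ depend only on $\amin$ and $\amax$.

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|B\|_4:=\|B^\top B\|_{\HS}^{1/2}$ for the Schatten $4$-norm. Thus $\|B\|\le\|B\|_4=\|B^\top\|_4$ and $\|BB'\|_4\le\|B\|_4\|B'\|$. For a square matrix, $B[\theta]:=\theta^\top B\theta$. Inequalities between symmetric matrices refer to their quadratic forms. Recall that $\|\cdot\|_{\HS}$ is monotone on positive semidefinite matrices.

\subsection{Definition and random environment}

Let $e_t:=\{X_t,X_{t+1}\}$ and $\cF_t:=\sigma(X_0,\dots,X_t)$. Let $N_e(t)$ count the times $s<t$ with $e_s=e$. For $A=(a_e)\in\cA$, put $L_e(t):=a_e+N_e(t)$ and $L_v(t):=\sum_{e\ni v}L_e(t)$. The ERRW starts at $X_0=v_0$ and satisfies
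\[
\P(e_t=e\mid\cF_t)=L_e(t)/L_{X_t}(t),\qquad e\ni X_t.
\]
Its law is $P_A$, and the law of $(X_0,\dots,X_T)$ is $P_A^{(T)}$. We use two known facts.

\begin{theorem}[\cite{KR00,MOR08,DA26}]\label{thm:known}
There is a law $\mu_A$ on conductances $w\in(0,\infty)^E$, taken up to a common factor, such that $P_A$ is the $\mu_A$-mixture of the Markov chains started at $v_0$ with transition probabilities $w_{\{u,v\}}/w_u$. Moreover, $\KL(P_A^{(T)}\|P_{A'}^{(T)})\to\KL(\mu_A\|\mu_{A'})$ as $T\to\infty$.
\end{theorem}

In particular, every vertex is visited infinitely often.

\subsection{Likelihood ratios and Fisher information}

For $\theta\in\R^E$, define
\[
\zeta_t(\theta):=\frac{\theta_{X_t}}{L_{X_t}(t)},\qquad
\xi_t(\theta):=\frac{\theta_{e_t}}{L_{e_t}(t)}-\zeta_t(\theta).
\]
Under $P_A$ the $\xi_t(\theta)$ are martingale differences, and
\begin{equation}\label{eq:LR}
\frac{dP^{(T)}_{A+\delta}}{dP^{(T)}_A}=\prod_{t<T}\Bigl(1+\frac{\xi_t(\delta)}{1+\zeta_t(\delta)}\Bigr).
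\end{equation}
The score in direction $\theta$ is therefore $\sum_{t<T}\xi_t(\theta)$. Let $\Psi_1$ be the trigamma function, let $b_v:=(a_v+\1(v\ne v_0))/2$, and let $N_v(T)$ count the departures from $v$ before time $T$. The Fisher information $I=I_T(A)$ is
\begin{align}
I[\theta]&=\E\sum_{t<T}\xi_t(\theta)^2
=\E\sum_{t<T}\Bigl(\frac{\theta_{e_t}^2}{L_{e_t}(t)^2}-\zeta_t(\theta)^2\Bigr)\notag\\
&=\sum_e\theta_e^2\,\E\bigl[\Psi_1(a_e)-\Psi_1(a_e+N_e(T))\bigr]
-\frac14\sum_v\theta_v^2\,\E\bigl[\Psi_1(b_v)-\Psi_1(b_v+N_v(T))\bigr].\label{eq:fisher}
\end{align}
We put $\kappa=\kappa_T(A):=\|I^{-1}\|_{\HS}$, with $\kappa=\infty$ if $I$ is singular.

Since $\Psi_1(a_e)\lesssim1$ and $\Psi_1(b_v)\lesssim1/d_v$, every path satisfies
\begin{equation}\label{eq:pathwise}
\sum_t\xi_t(\theta)^2\lesssim\sum_e\theta_e^2+\sum_v\theta_v^2/d_v\lesssim\|\theta\|^2 .
\end{equation}
Hence $I\lesssim\Id$ and $\kappa\gtrsim\sqrt m$.

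For $q\ge2$ we use Burkholder's inequality $\E|\sum w_t|^q\le C_q\E(\sum w_t^2)^{q/2}$ for martingale differences. We also use Rosenthal's inequality $\E|\sum w_i|^q\le C_q\{(\sum\E w_i^2)^{q/2}+\sum\E|w_i|^q\}$ for independent centered variables. See \cite{Bur73} for both. The first, together with \eqref{eq:pathwise}, gives
\begin{equation}\label{eq:scoremoments}
\E\Bigl|\sum_{t<T}\xi_t(\theta)\Bigr|^q\lesssim\|\theta\|^{q-2}I[\theta],\qquad 2\le q\le12.
\end{equation}

\section{Fisher Information of Trajectory Laws}\label{sec:fisher}

\subsection{Half-edges and excursions}

A \emph{half-edge} is a pair $h=(v,e)$ with $e\ni v$ and $d_v\ge2$. Define $\Pi_h\theta:=(\theta_e,\theta_v/d_v)\in\R^2$ and $\Pi\theta:=(\Pi_h\theta)_h$. Every edge has an endpoint of degree at least two. With the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:Pi}
\|\theta\|^2\le\sum_h\|\Pi_h\theta\|^2\le4\|\theta\|^2 .
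\end{equation}

Fix $h=(v,e)$ and write $d:=d_v$. The following notation depends on $h$. Let $t_0<t_1<\cdots$ be the times at which the walk is at $v$, and put
\begin{gather*}
N_k:=N_e(t_k),\qquad \Delta_k:=N_{k+1}-N_k,\qquad y_k:=\1(e_{t_k}=e),\qquad n_k:=2k+\1(v\ne v_0),\\
p_k:=\frac{a_e+N_k}{a_v+n_k},\qquad z_k:=dp_k,\qquad \gamma_k:=\frac d{a_v+n_k},\qquad
\rho_k(x):=x_1-z_kx_2\quad(x\in\R^2).
\end{gather*}
Then $N_0\le1$, $\Delta_k\in\{0,1,2\}$ and $\E[y_k\mid\cF_{t_k}]=p_k$. If $y_k=1$ and $x=\Pi_h\theta$, then
\begin{equation}\label{eq:localxi}
\xi_{t_k}(\theta)=\frac{\rho_k(x)}{a_e+N_k}=\frac{x_1}{a_e+N_k}-\gamma_kx_2,\qquad \zeta_{t_k}(\theta)=\gamma_kx_2 .
\end{equation}
A departure from a leaf has $\xi_t=0$. Consequently
\begin{equation}\label{eq:Sh}
I[\theta]=\sum_h\E S_h(\Pi_h\theta),\qquad
S_h(x):=\sum_{k:\,t_k<T}\frac{y_k\,\rho_k(x)^2}{(a_e+N_k)^2}.
\end{equation}

Between visits to $v$ the walk may travel anywhere in the graph. Reversibility gives the control on its return that we need.

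\begin{lemma}[Excursions]\label{lem:exc}\leavevmode
\begin{enumerate}
\item[(i)] $\E[\Delta_k\mid\cF_{t_k}]=2p_k$, and $(p_k)$ is a martingale.
\item[(ii)] $\E[y_ky_l\mid\cF_{t_j}]\le(a_e+N_j+2)^2/(a_v+n_j)^2$ for $j\le k<l$.
\item[(iii)] $\P(t_1<T,\ \Delta_0\ne1)\ge\frac12\P(t_1<T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:exc}.
\end{proof}

\subsection{Reduction to early visits}

Let $\sigma:=\min\{k:N_k>3\text{ or }k=8d\}$. Call the index $k$ \emph{retained} if $k<\sigma$ and $t_k<T$. This event belongs to $\cF_{t_k}$ and can be read from the path without knowing $A$. Write
\[
\langle F\rangle:=\frac1d\sum_{k\text{ retained}}F_k,\qquad Q_h[x]:=\E\langle\rho(x)^2\rangle .
\]
At retained indices, $z_k\asymp1$, $a_e+N_k\asymp1$ and $a_v+n_k\asymp d$. Also,
\begin{equation}\label{eq:counts}
\langle1\rangle\le8,\qquad \langle dy\rangle=\sum_{k\text{ retained}}y_k\le4 .
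\end{equation}
The retained visits carry a fixed fraction of the information in every direction.

\begin{theorem}[Reduction to early visits]\label{thm:local}
For every half-edge $h$ and every $x\in\R^2$,
\begin{gather}
\P(t_1<T)\|x\|^2\lesssim d^3Q_h[x],\qquad \P(t_\sigma<T)\|x\|^2\lesssim Q_h[x],\label{eq:sat}\\
\E S_h(x)\asymp Q_h[x],\qquad \E S_h(x)^2\lesssim\|x\|^2Q_h[x].\label{eq:Smoments}
\end{gather}
In particular, $I_T(A)[\theta]\asymp\sum_hQ_h[\Pi_h\theta]$, and $\lim_{T\to\infty}I_T(A)\asymp\Id$.
\end{theorem}

\begin{proof}
Solving for $x$ in terms of $\rho_j(x)$ and $\rho_k(x)$ shows that, for retained $j$ and $k$,
\begin{equation}\label{eq:twovalues}
(z_j-z_k)^2\|x\|^2\lesssim\rho_j(x)^2+\rho_k(x)^2 .
\end{equation}

\emph{The first bound in \eqref{eq:sat}.} On $\{t_1<T\}$ the indices $0$ and $1$ are retained. If $\Delta_0=0$, then $z_0-z_1\gtrsim1/d$. If $\Delta_0=2$, then $z_1-z_0=2d(1-p_0)/(a_v+n_1)\gtrsim1$, because $d\ge2$. Now apply \eqref{eq:twovalues} and Lemma~\ref{lem:exc}(iii).

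\emph{The second bound in \eqref{eq:sat}.} Put $r:=\lfloor\amin d/(4\amax+4)\rfloor$. If $r=0$, then $d\lesssim1$ and the first bound suffices. Assume therefore that $r\ge1$, so that $r\asymp d$.

On $\{t_\sigma<T,\ \sigma=8d\}$ there are $8d$ retained indices. The nondecreasing sequence $N_k\in\{0,1,2,3\}$ is constant on $2d$ consecutive ones. Pair these as $(k,k+d)$. Each pair has $z_k-z_{k+d}\gtrsim1$, so \eqref{eq:twovalues} gives $\langle\rho(x)^2\rangle\gtrsim\|x\|^2$ on this event.

It remains to treat $\{t_\sigma<T,\ N_\sigma>3\}$. Let $j$ be the first index with $\Delta_j>0$, and let $\ell$ be the number of retained indices larger than $j$. On the event in question, $N_{\sigma-1}\ge2>N_0$. So $\sigma-1$ is one of these $\ell$ indices, and $\Delta_{\sigma-1}>0$. The event $\{k\text{ retained},\ k>j\}$ belongs to $\cF_{t_k}$, and Lemma~\ref{lem:exc}(i) gives
\begin{equation}\label{eq:ell}
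\P(t_\sigma<T,\ N_\sigma>3)\le\sum_k\E[2p_k;\ k\text{ retained},\ k>j]\lesssim\E[\ell]/d .
\end{equation}
If $k$ is retained and $j<k\le j+r$, then
\[
\frac{a_e+N_k}{a_e+N_j}\ge1+\frac1{\amax+1},\qquad
\frac{a_v+n_k}{a_v+n_j}\le1+\frac1{2(\amax+1)},
\]
and hence $z_k-z_j\gtrsim1$. There are $\min\{\ell,r\}\gtrsim\ell$ such indices. Summing \eqref{eq:twovalues} over them yields
\[
\ell\,\|x\|^2\lesssim r\,\rho_j(x)^2\,\1(j\text{ retained})+d\langle\rho(x)^2\rangle .
\]
By Lemma~\ref{lem:exc}(i) again,
\[
\E[\rho_j(x)^2;\ j\text{ retained}]\le\sum_k\E[2p_k\rho_k(x)^2;\ k\text{ retained}]\lesssim Q_h[x].
\]
Thus $\E[\ell]\,\|x\|^2\lesssim d\,Q_h[x]$, and \eqref{eq:ell} completes the proof of \eqref{eq:sat}.

\emph{The bounds \eqref{eq:Smoments}.} The retained terms of $S_h(x)$ have total expectation $\asymp Q_h[x]$. By \eqref{eq:counts}, their sum is at most $C\|x\|^2$. By \eqref{eq:localxi}, the other terms sum to at most
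\[
C\|x\|^2(1+Y)\1(t_\sigma<T),\qquad Y:=\sum_{k\ge\sigma}y_k\gamma_k^2 .
\]
We have $\gamma_k\lesssim1$, $\sum_k\gamma_k^2\lesssim d$ and $N_\sigma\le5$. Lemma~\ref{lem:exc}(i) and (ii) then give
\[
\E[Y^2\mid\cF_{t_\sigma}]\lesssim d^{-1}\sum_k\gamma_k^4+d^{-2}\Bigl(\sum_k\gamma_k^2\Bigr)^2\lesssim1 .
\]
Together with \eqref{eq:sat}, this proves \eqref{eq:Smoments}.

The comparison for $I_T$ follows from \eqref{eq:Sh}. Finally, $I_T$ increases with $T$ and $\P(t_\sigma<T)\to1$. The limit is $\asymp\Id$ by \eqref{eq:pathwise}, \eqref{eq:Pi} and \eqref{eq:sat}.
\end{proof}

\subsection{Distances between ERRW laws and two-point testing}

Write $d_{\mathrm H}^2(P,P'):=\int(\sqrt{dP}-\sqrt{dP'})^2$.

\begin{proposition}[Two-point testing]\label{prop:twopoint}
Let $A,A'\in\cA$ and $\delta:=A'-A$. Then
\[
\KL(P_A^{(T)}\|P_{A'}^{(T)})\asymp I_T(A)[\delta],\qquad
\KL(\mu_A\|\mu_{A'})\asymp\|\delta\|^2,\qquad \TV(P_A,P_{A'})\lesssim\|\delta\|.
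\]
If $\|\delta\|\le1$, then also $d_{\mathrm H}^2(P_A^{(T)},P_{A'}^{(T)})\asymp I_T(A)[\delta]$ and $\TV(P_A,P_{A'})\asymp\|\delta\|$.
\end{proposition}

\begin{proof}
Let $w_t:=\xi_t(\delta)/(1+\zeta_t(\delta))$. These are martingale differences under $P_A$, with $1+\zeta_t(\delta)\asymp1$ and $1+w_t\asymp1$. Hence $w_t-\log(1+w_t)\asymp\xi_t(\delta)^2$, and \eqref{eq:LR} gives the first claim. The next two follow by letting $T\to\infty$ and using Theorems~\ref{thm:known} and~\ref{thm:local} and Pinsker's inequality.

Now let $0<\|\delta\|\le1$. Write $P,P'$ for the two $T$-step laws, and put $\ell:=\log(dP'/dP)$ and $J:=\int\ell\,d(P'-P)$. By the first claim, $J\asymp I_T(A)[\delta]+I_T(A')[\delta]$. We have $\ell=\sum w_t+O(\sum w_t^2)$. Apply Burkholder's inequality and \eqref{eq:pathwise}, and then exchange $A$ and $A'$. This gives
\[
\int|\ell|^q\,d(P+P')\lesssim\|\delta\|^{q-2}J,\qquad q=2,3.
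\]
By Cauchy--Schwarz, $J^2\lesssim d_{\mathrm H}^2(P,P')J$. The reverse bound follows from $d_{\mathrm H}^2\le\KL$. Since $|dP'-dP|\le|\ell|\,d(P+P')$, Cauchy--Schwarz also gives $J^2\lesssim\TV(P,P')\|\delta\|J$. For large $T$ we have $J\asymp\|\delta\|^2$, and the last claim follows.
\end{proof}

\begin{remark}\label{rem:metrics}
Distinguishing two laws at a fixed small error probability takes $\Theta(d_{\mathrm H}^{-2})$ samples, so the proposition settles two-point testing for $\|\delta\|\le1$. It also lets us replace $\|A-A'\|$ by $\TV(P_A,P_{A'})$ or $\KL(\mu_A\|\mu_{A'})^{1/2}$ in Theorems~\ref{thm:upper} and~\ref{thm:lower}, after changing $\varepsilon$ by a constant factor. Finally, by Assouad's lemma, the bound $\KL\lesssim\|\delta\|^2$ shows that estimating $A$ to within a small $\varepsilon$ takes $\Omega(m/\varepsilon^2)$ trajectories of any length.
\end{remark}

\section{Upper Bound for Closeness Testing}\label{sec:upper}

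With about $\kappa$ trajectories, the error of any estimator of $A$ may be large in norm. We construct one whose error is a centered vector with covariance $\lesssim I^{-1}/K$, plus a remainder that is small in norm. The construction uses four independent batches of $K$ trajectories from $P_A^{(T)}$: a \emph{pilot} batch and batches $0,1,2$. We write $\E'$ for expectation given the pilot.

\subsection{Linear estimating equations}

For a half-edge $h$, put
\[
U_k(x):=y_k(dx_2+n_k)-x_1-N_k .
\]
This function is affine in $x$, and $U_k(\Pi_hA)=(a_v+n_k)(y_k-p_k)$ is a martingale difference. We multiply it by a weight learned from the pilot.

Put $\nu_k:=n_k/d$. Define $\tilde z,\tilde N,\tilde\nu$ as the ratios $\sum\langle F\rangle/\sum\langle1\rangle$ for $F=dy,N,\nu$ respectively. Here the sums run over the pilot, $0/0:=0$, and $\tilde z$ is capped at $(\amax+3)/\amin$. For a new trajectory, set
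\[
g_k:=\tilde z+(N_k-\tilde N)-\tilde z(\nu_k-\tilde\nu),\qquad \varphi_k:=(1,-g_k)^\top .
\]
These are bounded at retained indices. The estimating function of the trajectory is
\[
\mathcal U(B):=\sum_h\Pi_h^\top\langle\varphi\,U(\Pi_hB)\rangle=M-H(B-A),\qquad B\in\R^E,
\]
where
\[
M:=\mathcal U(A),\qquad H:=\sum_h\Pi_h^\top H_h\Pi_h,\qquad H_h:=\langle\varphi\,(1,-dy)\rangle\in\R^{2\times2}.
\]
Both $\mathcal U$ and $H$ are computed from the data alone. For the analysis, define
\[
\bar H_h:=\E'H_h,\qquad \bar H:=\E'H,\qquad
\Omega_h:=\E'\langle\varphi\varphi^\top\rangle+K^{-1}\Id,\qquad
\Omega:=\sum_h\Pi_h^\top\Omega_h\Pi_h .
\]
A hat denotes an average over one of the batches $0,1,2$.

\begin{lemma}[Local estimates]\label{lem:instr}
There are functions $u_h\ge0$ of the pilot with $\E u_h^2\lesssim K^{-2}$ such that
\begin{equation}\label{eq:coercive}
\bar H_h[x]\ge c\,Q_h[x]-Cu_h\|x\|^2,\qquad \Omega_h[x]\lesssim Q_h[x]+u_h\|x\|^2 .
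\end{equation}
Moreover, $\E'M=0$ and $\E'[MM^\top]\lesssim\Omega$. The matrices $D_h:=\Omega_h^{-1/2}(\hat H_h-\bar H_h)$ satisfy $\E'\|D_h\|^4\lesssim K^{-2}$.
\end{lemma}

\begin{proof}
Let $\alpha:=\E\langle1\rangle$. If $\alpha=0$, no index is ever retained and we take $u_h=1/K$. Otherwise let $\overline F:=\E\langle F\rangle/\alpha$, which is an average with respect to a probability measure. Note that $\overline{dy}=\bar z\le(\amax+3)/\amin$. Put
\[
u_h:=K^{-1}+\alpha\bigl(|\tilde z-\bar z|+|\tilde N-\bar N|+|\tilde\nu-\bar\nu|\bigr)^2 .
\]
Each of the three errors is bounded, so $u_h\lesssim1/K$ when $K\alpha<1$. In general, by separating the case $\sum\langle1\rangle<K\alpha/2$, we see that the error for $F$ is at most
\[
\frac C{K\alpha}\Bigl(\Bigl|\sum\langle F-\overline F\rangle\Bigr|+\Bigl|\sum(\langle1\rangle-\alpha)\Bigr|\Bigr).
\]
By \eqref{eq:counts}, both sums have $K$ independent, bounded, centered terms of variance $O(\alpha)$. For $K\alpha\ge1$ their fourth moments are $O((K\alpha)^2)$. Hence $\E u_h^2\lesssim K^{-2}$.

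Let $g_k^*:=\bar z+(N_k-\bar N)-\bar z(\nu_k-\bar\nu)$. Since $a_e+N_k=z_k(a_v/d+\nu_k)$,
\[
N_k-\bar z\nu_k=(a_v/d+\nu_k)(z_k-\bar z)+\text{constant}.
\]
So $g^*-\bar z$ is the centered version of $(a_v/d+\nu)(z-\bar z)$, where $a_v/d+\nu\asymp1$. It follows that
\[
\E\langle(x_1-g^*x_2)\rho(x)\rangle
=\alpha(x_1-\bar zx_2)^2+\alpha x_2^2\,\overline{(a_v/d+\nu)(z-\bar z)^2}\asymp Q_h[x],
\]
and likewise $\E\langle(x_1-g^*x_2)^2\rangle\lesssim Q_h[x]$. Also $\E'\langle(g-g^*)^2\rangle\lesssim u_h$. The Cauchy--Schwarz inequality now gives \eqref{eq:coercive}.

The variable $\theta^\top M$ is a sum of martingale differences indexed by time. At a visit to $v$, the increment is $\sum_{e\ni v}\beta_e(y_k-p_k)$. Here each summand uses the notation of its own half-edge $h=(v,e)$, and
\[
\beta_e=\1(k\text{ retained})\,\varphi_k^\top\Pi_h\theta\,(a_v+n_k)/d .
\]
The conditional variance of the increment is at most $\sum_{e\ni v}p_k\beta_e^2$. Summing over visits gives $\E'(\theta^\top M)^2\lesssim\Omega[\theta]$.

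Finally, fix a unit vector $x$ and let $F_k:=x^\top\Omega_h^{-1/2}\varphi_k$. Then $\E'\langle F^2\rangle\le1$, and $|F_k|\lesssim\sqrt K$ at retained indices. The entries of $x^\top\Omega_h^{-1/2}H_h$ are $\langle F\rangle$ and $-\langle F\,dy\rangle$. By \eqref{eq:counts}, they are $O(\sqrt K)$, and their squares are at most $8\langle F^2\rangle$ and $4\langle F^2dy\rangle$. Their second moments are thus $O(1)$ and their fourth moments are $O(K)$. A centered average of $K$ independent copies has fourth moment $O(K^{-2})$.
\end{proof}

The next lemma turns these local estimates into global ones. It needs no independence and no union bound.

\begin{lemma}[Block-diagonal multipliers]\label{lem:schatten}
Let $D=\bigoplus_hD_h$ be a random block-diagonal matrix, and let $\Gamma$ be deterministic. Then $\E\|\Gamma D\|_4^4\le\|\Gamma\|_4^4\max_h\E\|D_h\|^4$.
\end{lemma}

\begin{proof}
Let $B_{hh'}$ be the blocks of $\Gamma^\top\Gamma$. Then
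\[
\|\Gamma D\|_4^4=\sum_{h,h'}\|D_h^\top B_{hh'}D_{h'}\|_{\HS}^2
\le\sum_{h,h'}\|D_h\|^2\|D_{h'}\|^2\|B_{hh'}\|_{\HS}^2 .
\]
Take expectations and apply Cauchy--Schwarz.
\end{proof}

\subsection{A cross-fitted estimator}

Let $\hat{\mathcal U}_i,\hat H_i,\hat M_i$ be the averages over batch $i$. Solving $\hat{\mathcal U}_1(B)=0$ would introduce a bias, because $\hat H_1$ and $\hat M_1$ are dependent. Instead we solve the linear system
\begin{equation}\label{eq:system}
B_1=B_2+\hat H_0^{-1}\hat{\mathcal U}_1(B_2),\qquad
B_2=B_1+\hat H_0^{-1}\hat{\mathcal U}_2(B_1),
\end{equation}
and put $\hat A:=B_1$. If the system is undefined or has no unique solution, put $\hat A:=0$.

We also estimate $\kappa$. Let $H^{\mathrm s}:=(\hat H_0+\hat H_0^\top)/2$. Put $\hat\kappa:=\|(H^{\mathrm s})^{-1}\|_{\HS}$ if $H^{\mathrm s}$ is positive definite, and $\hat\kappa:=\infty$ otherwise.

\begin{theorem}[Linear expansion of the estimator]\label{thm:linear}
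For $\eta\in(0,1)$ there is $C_\eta\ge1$, depending only on $\eta,\amin,\amax$, such that the following hold for all $A\in\cA$ and $K\ge1$.
\begin{enumerate}
\item[(i)] With probability at least $1-\eta$, we have $\hat\kappa\ge\min\{\kappa,K\}/C_\eta$.
\item[(ii)] If $K\ge C_\eta\kappa$, there is a centered function $Z$ of the sample with $\Cov(Z)\lesssim I^{-1}/K$ such that, with probability at least $1-\eta$,
\[
\|\hat A-A-Z\|\le C_\eta\,\kappa/K\qquad\text{and}\qquad\hat\kappa\le C_\eta\kappa .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of (i).} By Cauchy--Schwarz, $|\bar H_h[x]|\le(\Omega_h[x]Q_h[x])^{1/2}$. Since $\Omega_h\ge\Id/K$,
\[
\E'\bigl|(\hat H_h-\bar H_h)[x]\bigr|\le\Omega_h[x]^{1/2}\|x\|\,\E'\|D_h\|\lesssim\Omega_h[x].
\]
Lemma~\ref{lem:instr} and Theorem~\ref{thm:local} therefore give $\E|H^{\mathrm s}[\theta]|\lesssim I[\theta]+\|\theta\|^2/K$.

Let $f_j$ be orthonormal eigenvectors of $I$ with eigenvalues $\lambda_j$, and put $\lambda'_j:=\lambda_j+1/K$. Call $j$ bad if $|H^{\mathrm s}[f_j]|>C\lambda'_j/\eta$. For large $C$, each $j$ is bad with probability at most $\eta/2$. So with probability at least $1-\eta$, the bad indices carry at most half of $\sum_j(\lambda'_j)^{-2}$. On that event, either $\hat\kappa=\infty$ or
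\[
\hat\kappa^2\ge\sum_j\bigl((H^{\mathrm s})^{-1}[f_j]\bigr)^2\ge\sum_jH^{\mathrm s}[f_j]^{-2}
\gtrsim\eta^2\sum_j(\lambda'_j)^{-2}\ge\frac{\eta^2}4\min\{\kappa,K\}^2 .
\]

\emph{Proof of (ii).} Put $\varrho:=\kappa/K$. We use the following fact twice:
\begin{equation}\label{eq:inverse}
B[\theta]\ge c\,I[\theta]\ \text{ for all }\theta\quad\Longrightarrow\quad B^{-1}I(B^{-1})^\top\le c^{-2}I^{-1}.
\end{equation}
It holds because $I^{-1/2}BI^{-1/2}$ has an inverse of norm at most $1/c$.

By \eqref{eq:Pi}, $\|I^{-1/2}\Pi^\top\|_4^4\le16\kappa^2$. Lemma~\ref{lem:schatten} shows that
\[
Y:=\Bigl\|I^{-1/2}\Pi^\top\bigoplus_h\sqrt{u_h}\,\Id\Bigr\|
\]
satisfies $\E Y^4\lesssim\varrho^2$. Also $\sum_hu_h\|\Pi_h\theta\|^2\le Y^2I[\theta]$. Let $\cG_1$ be the event that $Y$ is below a small constant. It depends only on the pilot, and $\P(\cG_1^c)\lesssim\varrho^2$. On $\cG_1$, \eqref{eq:coercive} and Theorem~\ref{thm:local} give, for some $c_1>0$ and all $\theta$,
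\[
\bar H[\theta]\ge2c_1I[\theta],\qquad \Omega\lesssim I .
\]

Work on $\cG_1$, and write $\Omega_\oplus:=\bigoplus_h\Omega_h$. Then $\hat H_i-\bar H=\Pi^\top\Omega_\oplus^{1/2}D^{(i)}\Pi$, where $D^{(i)}$ has the blocks $D_h$ of batch $i$. By \eqref{eq:inverse}, the matrix $\Gamma:=\bar H^{-1}\Pi^\top\Omega_\oplus^{1/2}$ satisfies $\Gamma\Gamma^\top\lesssim I^{-1}$, so $\|\Gamma\|_4^4\lesssim\kappa^2$. Lemma~\ref{lem:schatten} gives
\[
\E'\|J_i\|_4^4\lesssim\varrho^2,\qquad J_i:=\bar H^{-1}(\hat H_i-\bar H)=\Gamma D^{(i)}\Pi .
\]
Since $\|I^{-1/2}\Pi^\top\Omega_\oplus^{1/2}\|\lesssim1$, the same lemma, applied to the transpose, gives
\[
\E'\|I^{-1/2}(\hat H_0-\bar H)I^{-1/2}\|^4\lesssim\E'\|D^{(0)}\Pi I^{-1/2}\|_4^4\lesssim\varrho^2 .
\]
Let $\cG\subseteq\cG_1$ be the event that, in addition, $\|J_0\|\le1/2$ and $\hat H_0[\theta]\ge c_1I[\theta]$ for all $\theta$. It depends only on the pilot and batch $0$, and $\P(\cG^c)\lesssim\varrho^2$. On $\cG$ we have $\hat\kappa\le\kappa/c_1$.

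For $i=1,2$, define on $\cG$
\[
Z_i:=\hat H_0^{-1}\hat M_i,\qquad F_i:=\Id-\hat H_0^{-1}\hat H_i=(\Id+J_0)^{-1}(J_0-J_i),
\]
and set both to zero off $\cG$. Then $\E\|F_i\|_4^4\lesssim\varrho^2$. Given the pilot and batch $0$, the pairs $(Z_1,F_1)$ and $(Z_2,F_2)$ are independent. Under the same conditioning, $Z_i$ is centered with covariance $\lesssim I^{-1}/K$, by Lemma~\ref{lem:instr} and \eqref{eq:inverse}. Hence
\begin{equation}\label{eq:cross}
\E\|F_1Z_2\|^2\lesssim K^{-1}\E\tr(F_1^\top F_1I^{-1})\le\varrho\,\E\|F_1\|_4^2\lesssim\varrho^2 ,
\end{equation}
and the same bound holds for $F_2Z_1$.

On $\cG$, put $R_i:=B_i-A-Z_i$. The system \eqref{eq:system} becomes
\[
R_1=F_1Z_2+F_1R_2,\qquad R_2=F_2Z_1+F_2R_1 .
\]
Outside an event of probability $O(\varrho^2)$, both $\|F_i\|$ are at most $1/2$. The system then has a unique solution, and
\[
\|R_1\|+\|R_2\|\le2\bigl(\|F_1Z_2\|+\|F_2Z_1\|\bigr).
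\]
Take $Z:=Z_1$ and apply Markov's inequality to \eqref{eq:cross}.
\end{proof}

\subsection{The test}

\begin{theorem}[Closeness testing]\label{thm:upper}
For every $G,v_0$, all $T,K\ge1$ and every $\varepsilon\in(0,1]$, there is a test with the following properties. It receives $K$ independent trajectories from each of $P_A^{(T)}$ and $P_{A'}^{(T)}$, where $A,A'\in\cA$ are unknown. It uses a number of arithmetic operations polynomial in $m$ and $KT$.
\begin{enumerate}
\item[(i)] If $\|A-A'\|\ge\varepsilon$, it rejects with probability at least $2/3$.
\item[(ii)] If $A=A'$ and $K\ge C\kappa_T(A)/\varepsilon^2$, it accepts with probability at least $2/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $K<8$, reject. Otherwise, after adjusting $C$, we may assume that each source supplies $8K$ trajectories. Run the estimator twice on each source, obtaining independent estimates $\hat A_1,\hat A_2,\hat A'_1,\hat A'_2$. Put
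\[
\mathcal S:=(\hat A_1-\hat A'_1)^\top(\hat A_2-\hat A'_2).
\]
Reject if $\mathcal S\ge\varepsilon^2/2$, or if one of the four values of $\hat\kappa$ exceeds $c_*\varepsilon^2K$. Here $c_*$ is a small constant. We take $c_*<C_*^{-2}$, where $C_*$ is the constant of Theorem~\ref{thm:linear} for $\eta=1/100$.

Let $\delta:=A-A'$ and $\varrho:=\max\{\kappa_T(A),\kappa_T(A')\}/K$. If $\varrho>C_*c_*\varepsilon^2$, Theorem~\ref{thm:linear}(i) shows that the test rejects with probability at least $0.99$.

Suppose that $\varrho\le C_*c_*\varepsilon^2$. By Theorem~\ref{thm:linear}(ii), we can write $\hat A_i-\hat A'_i=\delta+Y_i+R_i$, with $(Y_1,R_1)$ independent of $(Y_2,R_2)$. Each $Y_i$ is centered with $\|\Cov(Y_i)\|_{\HS}\lesssim\varrho$. With probability at least $0.96$, both $\|R_i\|$ are $O(\varrho)$. We have
\[
\E(Y_1^\top Y_2)^2\lesssim\varrho^2,\qquad \E(\delta^\top Y_i)^2\lesssim\varrho\|\delta\|^2,\qquad
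\E[(Y_1^\top R_2)^2\mid R_2]\lesssim\varrho\|R_2\|^2,
\]
and similarly for $Y_2^\top R_1$. Thus, with probability at least $0.9$,
\[
\bigl|\mathcal S-\|\delta\|^2\bigr|\le C\bigl(\varrho+\sqrt\varrho\,\|\delta\|\bigr)\le\tfrac14\|\delta\|^2+\tfrac14\varepsilon^2,
\]
where the last step holds for small $c_*$. This proves (i).

For (ii), let $K\ge C_*\kappa_T(A)/(c_*\varepsilon^2)$. The last display applies with $\delta=0$. With probability at least $0.96$, all four values of $\hat\kappa$ are at most $C_*\kappa_T(A)\le c_*\varepsilon^2K$. The test therefore accepts with probability at least $0.86$.
\end{proof}

When $A$ is known, its trajectories can be simulated, so the theorem also gives an identity test. The required sample size involves only $\kappa_T(A)$, even if the walk with weights $A'$ explores the graph far more slowly.

\section{Lower Bound for Identity Testing}\label{sec:lower}

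\begin{theorem}[Identity testing]\label{thm:lower}
There are $c,\varepsilon_0>0$, depending only on $\amin,\amax$, such that the following holds for every $G,v_0$ and $T$. Let $0<\varepsilon\le\varepsilon_0$ and $A\in[\amin+\varepsilon,\amax-\varepsilon]^E$. Suppose that a test based on $K$ independent trajectories from $P_{A'}^{(T)}$ accepts with probability at least $2/3$ when $A'=A$, and rejects with probability at least $2/3$ whenever $\|A'-A\|=\varepsilon$. Then
\[
K\ge c\,\kappa_T(A)/\varepsilon^2 .
\]
The same bound holds for a closeness test that is correct on all these pairs $(A,A')$.
\end{theorem}

\begin{proof}
The last assertion follows from the first by simulating $P_A^{(T)}$. If $I[\theta]=0$ for a unit vector $\theta$, then \eqref{eq:LR} gives $P^{(T)}_{A+\varepsilon\theta}=P^{(T)}_A$, and no test exists. Assume therefore that $I$ has orthonormal eigenvectors $f_j$ with eigenvalues $\lambda_j>0$. For independent uniform signs $s_j$, put
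\[
\delta:=\sum_js_j\tau_jf_j,\qquad \tau_j:=\frac\varepsilon{\kappa\lambda_j},\qquad \Sigma:=\sum_j\tau_j^2f_jf_j^\top .
\]
Then $\|\delta\|^2=\tr\Sigma=\varepsilon^2$. Write $b:=K\varepsilon^2/\kappa$ and $\beta_j:=K\lambda_j\tau_j^2$, so that $\sum_j\beta_j^2=b^2$. Let $\mathbf P$ be the law of $K$ trajectories under $A$. Let $\overline{\mathbf P}$ be the average over the signs of their law under $A+\delta$. We will show that
\begin{equation}\label{eq:goal}
\KL(\mathbf P\|\overline{\mathbf P})\lesssim b\qquad\text{whenever }\varepsilon^2\le b\le1 .
\end{equation}
This suffices. Indeed, take $K=\lceil c\kappa/\varepsilon^2\rceil$ with $c$ small, and then take $\varepsilon_0$ so small that $\varepsilon^2\le c\le b\le2c$. Pinsker's inequality gives $\TV(\mathbf P,\overline{\mathbf P})<1/3$. This excludes a test with this number of trajectories, or with fewer.

Assume now that $\varepsilon^2\le b\le1$. Then $K\ge\kappa$, so $KI\ge\Id$. Let $\Xi$ be the total score vector of the $K$ trajectories. By \eqref{eq:scoremoments} and Rosenthal's inequality, under $\mathbf P$,
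\begin{equation}\label{eq:hyper}
\|\theta^\top\Xi\|_{L^{12}}\lesssim(KI[\theta])^{1/2}.
\end{equation}
Write the log-likelihood ratio of $A+\delta$ against $A$ as $\delta^\top\Xi-r(\delta)$.

\paragraph{Step 1: expansion over half-edges.}
Define positive semidefinite matrices of rank at most two by
\[
W_h[\theta]:=KQ_h[\Pi_h\theta]+\|\Pi_h\theta\|^2 .
\]
By Theorem~\ref{thm:local} and \eqref{eq:Pi}, $\sum_hW_h\lesssim KI$. We claim that there are a random quadratic form $\mathsf q$ with $\E\mathsf q=KI/2$, and random variables $\Lambda_h\ge0$ with $\E\Lambda_h^2\lesssim1$, such that
\begin{align}
|\mathsf q[\theta]|&\le\sum_h\Lambda_hW_h[\theta]&&\text{for all }\theta,\label{eq:qbound}\\
|r(\theta)-\mathsf q[\theta]|&\le\sum_h\Lambda_hW_h[\theta]\,\|\Pi_h\theta\|&&\text{for all }\|\theta\|\le\varepsilon_0.\label{eq:rbound}
\end{align}

By \eqref{eq:LR} and \eqref{eq:localxi}, a step through $h$ contributes
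\[
\xi-\log\Bigl(1+\frac\xi{1+\zeta}\Bigr)=\frac{\xi\zeta}{1+\zeta}+\frac{\xi^2}2+O(\xi^2\|x\|)
\]
to $r(\theta)$, where $x=\Pi_h\theta$ and $\zeta=\gamma_kx_2$. For $i\ge1$, put
\[
Y_{h,i}(x):=\sum_{k:\,t_k<T}(y_k-p_k)\,\gamma_k^i\,\frac{\rho_k(x)}{a_e+N_k}.
\]
In this step, $S_h$ and $Y_{h,i}$ are also summed over the $K$ trajectories. Expanding $\zeta/(1+\zeta)$ gives
\[
r(\theta)=\sum_h\Bigl\{\Bigl(\frac12+O(\|x\|)\Bigr)S_h(x)+\sum_{i\ge1}(-1)^{i-1}x_2^i\,Y_{h,i}(x)\Bigr\}\Big|_{x=\Pi_h\theta}.
\]
The inserted terms containing $p_k$ cancel. Indeed, at each visit to $v$, the factor $\gamma_kx_2$ does not depend on $e$, and $\sum_{e\ni v}p_k\rho_k(\Pi_h\theta)/(a_e+N_k)=0$.

Let $\mathsf q[\theta]:=\sum_h\{\frac12S_h(x)+x_2Y_{h,1}(x)\}$, again with $x=\Pi_h\theta$. Each $Y_{h,i}(x)$ is centered, so $\E\mathsf q=KI/2$ by \eqref{eq:Sh}. Since $\gamma_k\le1/\amin$, the bounds \eqref{eq:Smoments} give
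\[
\E Y_{h,i}(x)^2\lesssim\amin^{-2i}KQ_h[x],\qquad \E S_h(x)^2\lesssim\bigl(KQ_h[x]+\|x\|^2\bigr)^2 .
\]
Choose a basis $x^{(1)},x^{(2)}$ of $\R^2$ that is orthonormal for $KQ_h+\Id$, and set
\[
\Lambda_h:=C\sum_{l=1,2}\Bigl(S_h(x^{(l)})+\sum_{i\ge1}(\amin/2)^i\,|Y_{h,i}(x^{(l)})|\Bigr).
\]
Then $\E\Lambda_h^2\lesssim1$. The form $S_h$ is nonnegative and quadratic, and each $Y_{h,i}$ is linear. So \eqref{eq:qbound} and \eqref{eq:rbound} follow by expanding $x$ in this basis, provided that $\varepsilon_0\le\amin/2$.

\paragraph{Step 2: tilting the prior.}
Let $\psi_j:=\tau_jf_j^\top\Xi$. Then $\E\psi_j^2=\beta_j$, and $\|\psi_j\|_{L^{12}}^2\lesssim\beta_j$ by \eqref{eq:hyper}. From now on, draw the data from $\mathbf P$, and given the data draw the signs $s_j$ independently with means $\tanh\psi_j$. With this convention,
\[
\frac{d\overline{\mathbf P}}{d\mathbf P}=\Bigl(\prod_j\cosh\psi_j\Bigr)\,\E\bigl[e^{-r(\delta)}\bigm|\text{data}\bigr].
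\]
Jensen's inequality and the bound $\log\cosh\psi\ge\psi^2/2-\psi^4/12$ give
\begin{equation}\label{eq:variational}
\KL(\mathbf P\|\overline{\mathbf P})\le\E r(\delta)-\frac12\sum_j\beta_j+Cb^2 .
\end{equation}

Decompose $\delta=\Sigma\Xi+\Sigma^{1/2}\vartheta+\chi$, where
\[
\vartheta:=\sum_j(\tanh\psi_j-\psi_j)f_j,\qquad \chi:=\sum_j(s_j-\tanh\psi_j)\tau_jf_j .
\]
Since $\|\vartheta\|^2\le\sum_j\psi_j^4$, the $L^3$ norm of $\|\vartheta\|^2$ is $O(b^2)$. For each fixed $\theta$, we then have $\|\theta^\top\delta\|_{L^6}\lesssim\Sigma[\theta]^{1/2}$. For the first term of $\delta$, this follows from \eqref{eq:hyper} and $K\Sigma I\Sigma\le b\Sigma$. For the second it follows from Cauchy--Schwarz, and for the third from Burkholder's inequality given the data. Writing a deterministic positive semidefinite form $B$ as a sum of squares, we conclude that
\begin{equation}\label{eq:forms}
\|B[\delta]\|_{L^3}\lesssim\tr(B\Sigma),\qquad \|B[\Sigma\Xi]\|_{L^2}\lesssim K\tr(B\Sigma I\Sigma).
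\end{equation}

\paragraph{Step 3: cancellation of the leading term.}
Put $\widetilde W_h:=\Sigma^{1/2}W_h\Sigma^{1/2}$. The numbers $\tr(\widetilde W_h\widetilde W_{h'})$ are nonnegative, and their sum is $\|\sum_h\widetilde W_h\|_{\HS}^2\lesssim b^2$. Each $\widetilde W_h$ has rank at most two, and $\E[\Lambda_h\Lambda_{h'}]\lesssim1$. Therefore
\begin{equation}\label{eq:Wtilde}
\sum_h(\tr\widetilde W_h)^2\lesssim b^2,\qquad \E\Bigl\|\sum_h\Lambda_h\widetilde W_h\Bigr\|_{\HS}^2\lesssim b^2 .
\end{equation}
Apply H\"older's inequality with exponents $2,3,6$ to \eqref{eq:rbound}. By \eqref{eq:forms}, \eqref{eq:Wtilde} and \eqref{eq:Pi},
\[
\E|r(\delta)-\mathsf q[\delta]|\lesssim\sum_h\tr(\widetilde W_h)\,\tr(\Pi_h\Sigma\Pi_h^\top)^{1/2}\lesssim b\,(\tr\Sigma)^{1/2}=b\varepsilon .
\]

Averaging over the signs gives
\[
\E\mathsf q[\delta]=\E\mathsf q[\Sigma\Xi+\Sigma^{1/2}\vartheta]+\sum_j\tau_j^2\,\E\bigl[(1-\tanh^2\psi_j)\,\mathsf q[f_j]\bigr].
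\]
By \eqref{eq:qbound}, \eqref{eq:forms} and \eqref{eq:Wtilde}, the first term is at most
\[
CK\sum_h\tr(W_h\Sigma I\Sigma)+2\,\E\Bigl[\|\vartheta\|^2\,\Bigl\|\sum_h\Lambda_h\widetilde W_h\Bigr\|_{\HS}\Bigr]\lesssim b^2+b^3 .
\]
In the second term, $\E\mathsf q[f_j]=K\lambda_j/2$, and $\|\mathsf q[f_j]\|_{L^2}\lesssim K\lambda_j$ by \eqref{eq:qbound}. Also $\|\tanh^2\psi_j\|_{L^2}\lesssim\beta_j$. So this term equals $\frac12\sum_j\beta_j+O(b^2)$.

Substituting in \eqref{eq:variational} gives $\KL(\mathbf P\|\overline{\mathbf P})\lesssim b^2+b\varepsilon$, which proves \eqref{eq:goal}.
\end{proof}

\section{Explicit Rates}\label{sec:rates}

\subsection{General graphs and graphs of bounded degree}

Let $\pi_e(T):=P_A(N_e(T)\ge1)$ be the probability that $e$ is crossed within $T$ steps.

\begin{proposition}[Crossing probabilities]\label{prop:rates}\leavevmode
\begin{enumerate}
\item[(i)] On every graph, $\kappa_T(A)\gtrsim(\sum_e\pi_e(T)^{-2})^{1/2}\ge\max\{\sqrt m,\ m^{3/2}/T\}$.
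\item[(ii)] If $P_A(N_v(T)>8d_v)\ge1/2$ for each vertex $v$, then $\kappa_T(A)\asymp\sqrt m$. This holds for all large $T$.
\item[(iii)] If all degrees are at most $d_*$ and $T\ge4$, then $\kappa_T(A)\le C'(\sum_e\pi_e(T-3)^{-2})^{1/2}$, where $C'$ depends only on $\amin,\amax,d_*$.
\end{enumerate}
\end{proposition}

\begin{proof}
Dropping the vertex terms in \eqref{eq:fisher} gives $I[\theta]\lesssim\sum_e\pi_e(T)\theta_e^2$. Since $\sum_e\pi_e(T)\le\min\{m,T\}$, Jensen's inequality completes the proof of (i). In (ii), every half-edge has $\P(t_\sigma<T)\ge1/2$, so $I\asymp\Id$ by Theorem~\ref{thm:local}.

For (iii), it suffices by \eqref{eq:sat} to show that $\P(t_1<T)\ge c'\pi_e(T-3)$ for each half-edge $(v,e)$, with $c'$ depending also on $d_*$. At the first or second departure from a vertex, each incident edge is chosen with probability at least $\amin/(\amax d_*+3)$. This settles the case $v=v_0$. Otherwise, let $s$ be the first time the walk is at a neighbor $u$ of $v$. Then $\P(s\le T-4)\ge\pi_e(T-3)$. With conditional probability at least $c'$, the next three positions are $v,u,v$, and then $t_1=s+3$.
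\end{proof}

Thus long trajectories give the rate $\Theta(\sqrt m/\varepsilon^2)$ on every graph. By (i) and Theorem~\ref{thm:lower}, the total number of observed steps must always satisfy $KT\gtrsim m^{3/2}/\varepsilon^2$.

\subsection{The $n$-star}

When degrees are large, the lower bound by crossing probabilities need not be sharp.

\begin{proposition}[Rate on the $n$-star]\label{prop:star}
Let $G$ be the star with $n\ge2$ leaves, let $v_0$ be its center, and let all weights equal $a\in[\amin,\amax]$. For $T\ge3$,
\[
\kappa_T(A)\asymp\sqrt n+\frac{n^{3/2}}T+\frac{n^2}{T^2}.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:star}.
\end{proof}

For $\sqrt n\le T\le n$, the star attains $KT\asymp m^{3/2}/\varepsilon^2$. For $T\ll\sqrt n$ the last term dominates. The hardest alternative then rescales all the weights, and this can be detected only through repeated choices within one trajectory.

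\section{Discussion and Open Problems}\label{sec:discussion}

The posterior-gap formula of \cite{DA26} determines the matrix $I_T(A)$. For bounded weights, we have shown that this matrix in turn determines the cost of two-point, identity and closeness testing, uniformly over graphs and trajectory lengths. In particular, knowing the reference walk saves only a constant factor.

Three questions remain. First, our constants depend on $\amin$ and $\amax$. Without an upper bound on the weights, $I_\infty:=\lim_TI_T$ is no longer comparable to the identity. A natural conjecture for separation in total variation is then the rate $\|I_\infty^{1/2}I_T^{-1}I_\infty^{1/2}\|_{\HS}/\varepsilon^2$. Second, we have not treated Euclidean separations that grow with $m$, for which very few trajectories may suffice. Third, one may measure the separation between the $T$-step laws themselves. Rarely visited edges then count for less, and closeness testing might be harder than identity testing.

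\appendix

\section{Proof of Lemma~\ref{lem:exc}}\label{app:exc}

Condition on the environment $w$ and on the path up to a visit to $v$. For edges $f=\{v,u\}$ and $f'=\{v,u'\}$, let $M_s(f,f')$ be the probability that the next excursion leaves by $f$, returns by $f'$, and has length at most $s$. Then
\[
M_s(f,f')=\frac{w_fw_{f'}}{w_v\sqrt{w_uw_{u'}}}\sum_{i=0}^{s-2}(B^i)_{uu'},\qquad
B:=\Bigl(\frac{w_{\{u,u'\}}}{\sqrt{w_uw_{u'}}}\Bigr)_{u,u'\ne v}.
\]
The matrix $B$ is symmetric and similar to a substochastic matrix, so its spectrum lies in $[-1,1]$. Every polynomial $1+\lambda+\dots+\lambda^i$ is nonnegative there. Hence $M_s$ is symmetric and positive semidefinite.

\emph{Proof of (i).} Let $s\to\infty$. By symmetry, leaving by $e$ and returning by $e$ have the same probability. Averaging over $w$ given $\cF_{t_k}$ yields $\E[\Delta_k\mid\cF_{t_k}]=2p_k$. Write $L:=a_e+N_k$ and $L':=a_v+n_k$. Then $\E[p_{k+1}\mid\cF_{t_k}]=(L+2p_k)/(L'+2)=p_k$.

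\emph{Proof of (ii).} Since $\Delta_k\le2$,
\[
(L+\Delta_k)(L+\Delta_k+2)\le L(L+2)+2\Delta_k(L+2).
\]
By (i), the right side has conditional mean $L(L+2)(L'+4)/L'$. So $R_k:=L(L+2)/(L'(L'+2))$ is a supermartingale. For $l>k$,
\[
\E[y_ky_l\mid\cF_{t_k}]=\E[y_kp_{k+1}\mid\cF_{t_k}]\le p_k\frac{L+2}{L'+2}=R_k .
\]
Conditioning on $\cF_{t_j}$ gives the bound $R_j\le(a_e+N_j+2)^2/(a_v+n_j)^2$.

\emph{Proof of (iii).} Take $s=T-1-t_0$. Evaluate the form $M_s$ at the vector that equals $1$ at $e$ and $-1$ at the other edges. The result is the conditional probability of $\{t_1<T,\ \Delta_0\ne1\}$ minus that of $\{t_1<T,\ \Delta_0=1\}$. It is nonnegative, and averaging proves the claim. \qed

\section{Proof of Proposition~\ref{prop:star}}\label{app:star}

All half-edges are at the center and have the same form $Q$. For each of them $d=n$, $t_k=n_k=2k$ and $z_k=(a+N_k)/(a+2k/n)$. Put $\tau:=\min\{1,T/n\}$.

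For $k\le n/2$,
\[
\P(N_k=0)=\prod_{i<k}\Bigl(1-\frac a{na+2i}\Bigr)\ge1-\frac kn\ge\frac12 .
\]
The successive choices of leaf are exchangeable. So for $1\le k\le n/2$,
\[
\P(N_k=2)=k\,\P(N_{k-1}=0)\,\frac a{na+2k-2}\gtrsim\frac kn .
\]
On either event, $k$ is retained if $2k<T$. On the second, $z_k-1\ge1/(a+1)$. Hence $Q[(1,0)]\gtrsim\tau$ and $Q[(1,1)]\gtrsim\tau^2$.

Conversely, retained indices satisfy $k<\min\{T/2,8n\}$. By Lemma~\ref{lem:exc}(i), $z_k$ is a martingale started at $1$ whose increments have variance $O(1/n)$. Thus $\E(z_k-1)^2\lesssim k/n$. It follows that $Q[(1,0)]\asymp\tau$ and $Q[(1,1)]\asymp\tau^2$.

By symmetry, $I$ acts as a scalar on the constant vectors, and as another scalar on their orthogonal complement. By Theorem~\ref{thm:local}, the first scalar is $\asymp\tau^2$ and the second is $\asymp\tau$. Therefore $\kappa_T(A)\asymp\tau^{-2}+\sqrt n/\tau$, which is the stated formula. \qed

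\end{document}
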